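# FOUR RESPONSES, THREE ALTERNATIVES: A SHORT PROOF OF THE EXACT QUERY BOUNDARY FOR CHOICE HIERARCHIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Why does a nested-logit hierarchy of any size need exactly four probability responses? Anonymous (2026) proved that four responses identify a reduced model with unknown input scales almost surely, and that three do not, even with adaptive randomized queries. We give a short, self-contained proof of the full theorem. Two sibling leaves behave as a single leaf whose slope is their parent's temperature. Merging siblings proves the upper bound by induction. Splitting a leaf reduces the lower bound for every size to three alternatives. There, Fubini's theorem leaves three curves issuing from one point of a line, and two of them must overlap. No Hessians, asymptotic expansions or conditional densities are needed.

## 1 INTRODUCTION

How much of a deep hierarchy must a query lower bound examine? The main result of Anonymous (2026, Theorem 1) says that four exact probability vectors are necessary and sufficient to learn a nested-logit model on $n\ge3$ alternatives. Most of its proof concerns necessity. It builds local inverses for three $n$-leaf trees and shows that all their determinants can be made nonzero at once, without disturbing the responses already given.

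We remove this construction in two steps. First, a simulation reduces every $n$ to $n=3$. Second, for three alternatives we fix five of the six observed real numbers. What remains is a question about functions of one variable, which the intermediate value theorem answers without any nondegeneracy condition. The identity behind the simulation also turns the upper bound into an induction that handles all arities together.

## 2 QUERY MODEL AND CLOSEST WORK

A model consists of a rooted tree with leaves $[n]$, a temperature $\tau_v>0$ at each internal node, and a bias $b_i$ and slope $a_i\neq0$ at each leaf. Every internal node has at least two children. At input $x\in\mathbb R^n$, with $c$ denoting a child of $v$, put

$$f_i=b_i+a_ix_i,\qquad f_v=\tau_v\log\sum_c e^{f_c/\tau_v},\qquad P_{\rm root}=1,\qquad \frac{P_c}{P_v}=e^{(f_c-f_v)/\tau_v}.\tag{1}$$

A query at $x$ returns all leaf probabilities $p_i=P_i$. We take $\tau_{\rm root}=1$ and identify bias vectors that differ by a common constant. Recovering the model means recovering the tree and all parameters in this canonical form.

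A model is *reduced* if adjacent internal nodes have different temperatures. It is *strictly compatible* if temperatures strictly decrease away from the root. A randomized adaptive algorithm chooses its queries and output as measurable functions of its coins and the earlier responses.

**What is inherited?** Our upper bound streamlines that of Anonymous (2026): the odds test and the log-sum-exp contraction are theirs. From their lower bound we keep three ideas:

- fixing the responses in turn;
- treating two unperturbed coordinates as a separate case;
- finding an overlap between two of the three resolutions of a ternary root.

The reduction to three alternatives and the slicing to one dimension are the new steps. We know of no other proof of the theorem.

| Step | Anonymous (2026), Appendices B, C, G | This paper |
|---|---|---|
| Excluding nonsiblings | Hessian labels on every frontier | One formula for two leaves |
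| Depth and arity | All contraction histories, with binary refinements | Induction on $n$ |
| Second query | Rank of an $n\times n$ Hessian; constant-rank theorem | A linear map $\mathbb R^3\to\mathbb R^2$ |
| Third query | Simultaneously regular charts, from asymptotics and analytic continuation | Three functions of one variable |
| Randomization | A prior on all binary trees and its conditional densities | Null sets |

**Classical ingredients.** Within-nest odds and inclusive values are standard (Train, 2009). Benson et al. (2016) and Yu et al. (2026) learn nests from probability ratios under changing assortments. Lemma 5 is the share inversion of Berry (1994). Lemma 4 is an elementary linear instance of identification by generic analytic experiments (Sontag, 2002). Fixing the coins is the usual averaging argument (Yao, 1977), and repeated use of Fubini's theorem is a known way to handle adaptive measurements (see Krieg et al., 2026). Our final step is a null-set version of the familiar fact that a tripod does not embed in a line.

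Beyond calculus and basic measure theory, we use one result without proof: a real-analytic function on $\mathbb R^n$ that is not identically zero has a Lebesgue-null zero set (Mityagin, 2020).

## 3 REVERSIBLE MERGING AND THE EXACT BOUNDARY

Let $i,j$ be leaves with the same parent $v$, and set $\gamma=(\beta,\alpha_i,\alpha_j)=(b_i-b_j,\,a_i,\,a_j)/\tau_v$. By (1),

$$\log(p_i/p_j)=\beta+\alpha_ix_i-\alpha_jx_j,\tag{2}$$

$$\tau_v\log\big(e^{f_i/\tau_v}+e^{f_j/\tau_v}\big)=b_j+\tau_vz,\qquad z:=\log\big(e^{\beta+\alpha_ix_i}+e^{\alpha_jx_j}\big).\tag{3}$$

The expression $b_j+\tau_vz$ is the utility of a leaf with input $z$. This suggests two operations.

**Merging.** For $n\ge3$, replace $i,j$ by one leaf $*$ with input $z$, bias $b_*=b_j$ and slope $a_*=\tau_v$. If $v$ has no other child, delete $v$ and attach $*$ to the parent of $v$.

**Splitting.** Given a leaf $*$ with $a_*>0$ and a triple $\gamma$ with $\alpha_i\alpha_j\ne0$, replace $*$ by leaves $i,j$ with

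$$(b_i,b_j,a_i,a_j)=(b_*+a_*\beta,\ b_*,\ a_*\alpha_i,\ a_*\alpha_j).\tag{4}$$

If the parent of $*$ has temperature $a_*$, attach $i,j$ to that parent. Otherwise attach them to a new node of temperature $a_*$, placed where $*$ was.

**A four-item example.** Take the tree $((1,2),3)$ with $0<a_3<1$, and split leaf 3 by $\gamma=(0,\frac12,\frac12)$. The result is $((1,2),(3,4))$, and the hidden slope $a_3$ has become the temperature of the new nest. Whatever the hidden parameters are, $p_3/p_4=e^{(x_3-x_4)/2}$. So the extra response coordinate tells the learner nothing.

**Exact algorithm.** Given four inputs and their responses, take the first pair $i,j$, in a fixed order, for which the four linear equations (2) have a unique solution $\gamma$. If $n=2$, output the model with $(b_i-b_j,a_i,a_j)=\gamma$. Otherwise replace $(x_i,x_j)$ by $z$ and $(p_i,p_j)$ by $p_i+p_j$ in all four observations, recurse, and split the merged leaf by $\gamma$. Report failure if a step is undefined.

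**Theorem 1 (Exact response boundary; Anonymous, 2026).** Let $n\ge3$.

(i) Fix any reduced model and any baseline $x^0$. Let $x^1,x^2,x^3$ be independent inputs with Lebesgue densities. From the four responses, the algorithm returns the model almost surely.

(ii) For every randomized adaptive algorithm making at most three queries in $\mathbb R^n$, there is a fixed strictly compatible binary model with positive slopes on which it fails with positive probability.

Part (i) allows any arity, unordered temperatures and slopes of either sign. It implies that distinct reduced models have distinct probability functions, since one random design recovers both. In (ii) it therefore makes no difference whether the model or its probability function is requested.

**Upper-bound mechanism.** An equation of the form (2) that holds at the four inputs almost surely holds everywhere, and this happens only for siblings. Merging them gives a smaller instance of the same problem (Appendices A and B).

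**Lower-bound mechanism.** The three binary trees on three leaves meet in the multinomial logit model. Unless some parameter is invisible, we can fix two responses and half of the third near this meeting point. Each tree keeps one parameter, and one real observation cannot separate three curves with a common origin (Appendix C). Splitting as in the example carries the result to every $n$ (Appendix D).

Anonymous (2026) notes that adding known alternatives would not give such a reduction, because they can expose an inclusive value. Splitting avoids this problem: the new utilities scale and shift with the hidden parameters of the leaf they replace.

## 4 LIMITATIONS AND CONCLUSION

We reprove the exact boundary only. The finite-precision certificates of Anonymous (2026) are separate results. As in that paper, responses are exact, membership in the model family is assumed, and the failure probability in (ii) has no stated uniform lower bound.

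The proof shows that the need for a fourth response has nothing to do with depth. For every $n$, it already arises on three trees with six free parameters each.

## AI USE STATEMENT

An AI system found and wrote these proofs. They have not been formally verified or independently refereed.

## A MERGING AND SPLITTING

**Lemma 2 (Reversible merging).** For reduced models, merging and splitting with the same $\gamma$ are mutually inverse and preserve reducedness. At corresponding inputs,

$$p_*=p_i+p_j,\qquad p_i=p_*\,e^{\beta+\alpha_ix_i-z},\tag{5}$$

and all other leaf probabilities agree. Thus, given $\gamma$ and $x$, either response determines the other.

*Proof.* By (3), merging preserves $f$ at every surviving node. Hence it preserves the other leaf probabilities, and $p_*=p_i+p_j$. The second formula in (5) follows from (2).

Merging creates no edge between internal nodes, and splitting creates one only between unequal temperatures. So both preserve reducedness. Formula (4) inverts the definitions of $\gamma,a_*,b_*$. The tree is also restored: by reducedness, the parent of $*$ has temperature $a_*=\tau_v$ exactly when $v$ was not deleted. □

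## B FOUR RESPONSES BY INDUCTION

**Lemma 3 (Nonsibling odds).** If leaves $i,j$ of a reduced model are not siblings, then $p_i/p_j$ depends on some $x_\ell$ with $\ell\ne i,j$.

*Proof.* Let $v$ be their least common ancestor, with children $A$ toward $i$ and $B$ toward $j$. These are not both leaves, so by symmetry let $A$ be internal. Let $C$ be the child of $A$ toward $i$, and take a leaf $\ell$ in another branch of $A$. By (1),

$$\log\frac{p_i}{p_j}=\Big(\frac1{\tau_v}-\frac1{\tau_A}\Big)f_A-\frac{f_B}{\tau_v}+\frac{f_C}{\tau_A}+\log\frac{p_i}{P_C}-\log\frac{p_j}{P_B}.$$

Only the first term involves $x_\ell$. Its coefficient is nonzero, and $f_A$ is strictly monotone in $x_\ell$. □

**Lemma 4 (Four-point test).** Let $W$ be a space of real-analytic functions on $\mathbb R^n$ that contains the constants and has dimension at most four. For inputs as in Theorem 1(i), almost surely no nonzero member of $W$ vanishes at all four.

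*Proof.* Let $W_r$ be the subspace vanishing at $x^0,\dots,x^r$. Since $1\notin W_0$, we have $\dim W_0\le3$. Condition on the inputs before $x^r$. If $W_{r-1}$ contains some $g\neq0$, then $g(x^r)\ne0$ almost surely, so $\dim W_r<\dim W_{r-1}$. Hence $W_3=\{0\}$ almost surely. □

*Proof of Theorem 1(i).* We induct on $n\ge2$. For each pair $i,j$, apply Lemma 4 to the span of $1,x_i,x_j,\log(p_i/p_j)$. Almost surely, every solution of the four equations (2) satisfies (2) identically. By Lemma 3, nonsiblings then have no solution. Siblings have only their true $\gamma$, because $1,x_i,x_j$ are linearly independent.

A deepest internal node has two leaf children. So the algorithm almost surely selects the first sibling pair and its true $\gamma$, neither of which is random. For $n=2$ this finishes the proof.

Let $n\ge3$. Since $z$ is strictly monotone in $x_i$ with nonzero derivative, replacing $x_i$ by $z$ is a fixed diffeomorphism onto an open set. Dropping $x_j$ then takes a marginal. The three merged random inputs are therefore independent and have densities, and the merged baseline is fixed. By Lemma 2, the merged observations come from a fixed reduced model with $n-1$ leaves. The recursion recovers it almost surely, and splitting restores the original model. □

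## C WHY THREE RESPONSES FAIL FOR THREE ALTERNATIVES

Let $V=\mathbb R^3/\mathbb R(1,1,1)$, and write $[\,\cdot\,]$ for the class of a vector. This is a plane, and any two of $[e_1],[e_2],[e_3]$ form a basis. A response $p$ is equivalent to its class $y=[\log p]\in V$. Write $a\circ x$ for the coordinatewise product.

Let $\mathcal H$ be the family of three-leaf models with parameters

$$s\in\{1,2,3\},\qquad \mu\in(0,\tfrac12),\qquad a\in(0,\tfrac12)^3,\qquad b\in V.$$

Leaf $s$ is attached to the root, and the other two leaves $i,j$ form a nest of temperature $1-\mu$. Each of the three components of $\mathcal H$ carries six-dimensional Lebesgue measure. At input $x$, the class of the leaf utilities is $u=b+[a\circ x]$. Write the response as $y=Q_s(u,\mu)$. Formula (1) defines $Q_s$ for all $\mu<1$.

**Lemma 5 (Share inversion).** The map $Q_s(\cdot,\mu):V\to V$ has an inverse $U_s(\cdot,\mu)$. Both $Q_s$ and $U_s$ are smooth on $V\times(-\infty,1)$, and both are the identity at $\mu=0$.

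*Proof.* Shift the utilities so that $f_{\rm root}=0$. Then (1) gives

$$f_s=\log p_s,\qquad f_\ell=(1-\mu)\log p_\ell+\mu\log(p_i+p_j)\quad(\ell=i,j).$$

Conversely, for any positive probability vector $p$, these utilities give nest value $\log(p_i+p_j)$ and root value $0$, and so reproduce $p$. The remaining claims can be read off the formulas. □

**Proposition 6 (Collision outside any null set).** Fix a deterministic adaptive rule for making three queries, and a null set $N\subset\mathcal H$. Then two distinct models in $\mathcal H\setminus N$ have the same transcript $(y^0,y^1,y^2)$.

*Proof.* Call models outside $N$ *good*, and suppose that distinct good models have distinct transcripts. Consider a family of distinct models parametrized by a nonempty open set, almost all of them good. This property survives smooth changes of coordinates, and Fubini's theorem gives two rules.

- **(F1)** For almost every value of any chosen coordinates, almost every model with that value is good.
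- **(F2)** The transcript cannot be independent of a coordinate, because some line in that direction contains two good models.

**First query.** This query is fixed. Absorbing it into $b$, we may assume that it is $0$. Then

$$b=U_s(y^0,\mu),$$

so $(y^0,a,\mu)$ are coordinates for each $s$. By (F1), fix $y^0$ so that almost every $(a,\mu)$ is good for all three $s$. Now $b$ depends only on $s$ and $\mu$, and the second query is a fixed vector $t$.

**A degenerate second query.** Suppose that $t_i=t_j=0$ for some $i\ne j$, and consider only the tree with nest $\{i,j\}$. The query leaves $p_i/p_j$ unchanged and adds $a_st_s$ to $\log(p_s/(p_i+p_j))$. So $y^1$ depends only on $a_s$. Fix $a_s$ by (F1). This fixes $y^1$ and the third query $x$, and leaves the coordinates $(a_i,a_j,\mu)$.

If $x_i=0$ or $x_j=0$, the transcript is independent of $a_i$ or $a_j$. Otherwise $(a_i,a_j)\mapsto[a\circ x]$ is an invertible affine map $\mathbb R^2\to V$. By Lemma 5, $(y^2,\mu)$ are then coordinates, and in them the transcript is independent of $\mu$. Both cases contradict (F2).

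**Second query.** Hence at most one entry of $t$ vanishes, and $a\mapsto[a\circ t]$ maps $\mathbb R^3$ onto $V$. Let $d$ span its kernel, and let $R$ be a linear right inverse. Since $b+[a\circ t]=U_s(y^1,\mu)$, the formula

$$a=R\big(U_s(y^1,\mu)-U_s(y^0,\mu)\big)+\lambda d\tag{6}$$

makes $(y^1,\lambda,\mu)$ coordinates for each $s$. At $\mu=0$ it reads $a=R(y^1-y^0)+\lambda d$, whatever $s$ is.

By (F1), fix $y^1$ in the nonempty open set $\{y^0+[a\circ t]:a\in(0,\frac12)^3\}$ so that almost every remaining model is good for all three $s$. Choose $\lambda_0$ with $R(y^1-y^0)+\lambda_0d\in(0,\frac12)^3$. By continuity, every $(\lambda,\mu)$ near $(\lambda_0,0)$ with $\mu>0$ gives a model in $\mathcal H$ for each $s$. The third query $x$ is now fixed.

**Third query.** Substituting (6) into $b+[a\circ x]$ gives

$$y^2=Q_s\big(c_s(\mu)+\lambda w,\ \mu\big),\qquad w=[d\circ x],$$

where $c_s$ is smooth for $\mu<1$ and $c=c_s(0)$ does not depend on $s$. By (F2), $w\ne0$. Write $y^2=(\xi,\eta)$ in affine coordinates on $V$ in which $c+\lambda w=(\lambda,0)$. At $\mu=0$, all three trees then have $\xi=\lambda$ and $\eta=0$.

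In particular $\partial\xi/\partial\lambda=1$ at $(\lambda_0,0)$. By the inverse function theorem, $(\xi,\mu)$ are local coordinates for all three trees on a common box $|\xi-\lambda_0|<\varepsilon$, $|\mu|<\varepsilon$. Take $\varepsilon$ small enough that the half with $\mu>0$ lies in $\mathcal H$. By (F1), fix $\xi$ so that almost every $\mu\in(0,\varepsilon)$ is good for all three $s$.

**Three curves on a line.** The only part of the transcript not yet fixed is the real number $\eta=\eta_s(\mu)$. Each $\eta_s$ is smooth on $(-\varepsilon,\varepsilon)$ and vanishes at $0$. By (F2), it is not constant on $(0,\varepsilon)$. By the intermediate value theorem, $\eta_s((0,\varepsilon))$ contains $(0,\delta)$ or $(-\delta,0)$ for some $\delta>0$.

There are three trees and two signs, so two of these images share an interval. Smooth functions of one variable send null sets to null sets. Almost every point of the shared interval is therefore attained by a good model from each of the two trees. Two such models are distinct and have the same transcript, a contradiction. □

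## D FROM THREE ALTERNATIVES TO EVERY SIZE

*Proof of Theorem 1(ii).* Given $\theta\in\mathcal H$, successively split leaf $m$ into leaves $m,m+1$ by $\gamma=(0,\frac12,\frac12)$, for $m=3,\dots,n-1$. Call the result $\theta^{(n)}$.

In $\theta$, each slope is positive and smaller than the temperature of its leaf's parent. Each split thus creates a strictly colder node. The new slopes are half that node's temperature, so the property persists. Hence $\theta^{(n)}$ is binary and strictly compatible, with positive slopes.

By Lemma 2, the map $\theta\mapsto\theta^{(n)}$ is injective. Since $\gamma$ is known, any query to $\theta^{(n)}$ can be answered by one query to $\theta$: merge the inputs by (3), and divide the returned probabilities by (5).

Suppose that an algorithm with at most three queries recovers every $\theta^{(n)}$ almost surely. We may pad it to exactly three queries. Its failure event is jointly measurable in $\theta$ and the coins. By Fubini's theorem, we can fix the coins so that it fails only for $\theta$ in a null set $N\subset\mathcal H$.

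The simulation turns this deterministic algorithm into a three-query rule on $\mathcal H$. Proposition 6 gives distinct $\theta_1,\theta_2\notin N$ with the same transcript. The algorithm then receives the same responses from the distinct models $\theta_1^{(n)}$ and $\theta_2^{(n)}$, yet is correct on both. This is impossible. □
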